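# Limits of Reconstruction in the Gaussian Rank-Decomposition Matrix Factor Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The rank-decomposition-based matrix factor model (RaDFaM) of Zhang, Liu, Guo, Yuen and Welsh compresses a matrix into linear factor scores and reconstructs it linearly. We study how far the reconstruction error can be lowered for a new observation from the Gaussian form of the model, a rank-$l$ product of two independent Gaussian matrices. Our main result covers every nonadaptive linear encoder and every measurable decoder: $m$ noiseless features never give a smaller mean square error than $m+3000\,m^2/l^2$ principal components. This holds for all dimensions and all row and column covariance matrices, and the order $m^2/l^2$ is sharp. For RaDFaM scores with factor numbers $k_1,k_2\le l$ we find the exact limit. No loadings and no decoder remove more than the fraction $k_1k_2/l^2$ of the population error of the original reconstruction. A closed-form correction attains this fraction asymptotically, for fixed rank and factor numbers and well-conditioned idiosyncratic errors. For arbitrary spectra, we also give an explicit encoder that is optimal up to constant factors in its size and error.

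## 1 Introduction

Images and panels of economic indicators are stored as large matrices and are routinely summarized by a modest number of linear features. Matrix factor models supply such features, and they are often compared by how well the original matrix can be rebuilt from them. We ask how accurate any such reconstruction can be.

### 1.1 The Rank-Decomposition Model

Zhang et al. (2022) introduced RaDFaM, in which a rank-$l$ matrix $X\in\mathbb R^{p_1\times p_2}$ is generated as

$$
X=UV^\top=\sum_{a=1}^l u_av_a^\top,\qquad u_a=Rf_a+\xi_a,\qquad v_a=Cf'_a+\eta_a. \tag{1}
$$

Here $R\in\mathbb R^{p_1\times k_1}$ and $C\in\mathbb R^{p_2\times k_2}$ are loading matrices, $f_a,f'_a$ are latent factors, and $\xi_a,\eta_a$ are idiosyncratic errors. Multiplying out gives

$$
X=RZC^\top+RE^\top+FC^\top+e,\qquad e=\sum_a\xi_a\eta_a^\top. \tag{2}
$$

Their procedure, sPCA, estimates the first three terms and treats $e$ as noise. Their Proposition 2 shows that, with the same estimated loadings, its peak signal-to-noise ratio (PSNR) is at least that of the reconstructions from two earlier factor models. It leaves open how much better one could do with the same number of features.

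We work with the Gaussian form of (1). The vectors $u_a\sim N(0,\Sigma_R)$ and $v_a\sim N(0,\Sigma_C)$ are all independent, with

$$
\Sigma_R=R\Psi_fR^\top+\Psi_\xi,\qquad \Sigma_C=C\Psi_{f'}C^\top+\Psi_\eta .
$$

Then $\operatorname{cov}(\operatorname{vec}X)=l\,\Sigma_C\otimes\Sigma_R$. The four terms in (2) are uncorrelated but dependent, so a nonlinear rule can predict part of the noise from the signal.

### 1.2 Linear Encoders and Dimension Reduction

An *encoder* of size $m$ is a linear map $\mathcal A:\mathbb R^{p_1\times p_2}\to\mathbb R^m$. A *decoder* is any measurable map $g$ in the opposite direction. The *risk* of a reconstruction $\widehat X$ is $l^{-1}\mathbb E\|X-\widehat X\|_F^2$, and

$$
\mathcal R^*(m)=\inf_{\mathcal A,\,g}\ l^{-1}\,\mathbb E\|X-g(\mathcal AX)\|_F^2 .
$$

Both maps may depend on the true parameters, or on training data independent of $X$. The class includes the usual matrix factor reconstructions, low-rank matrix sensing with any fixed design, and autoencoders with a linear encoder.

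Let $\alpha_1\ge\alpha_2\ge\cdots$ and $\beta_1\ge\beta_2\ge\cdots$ be the eigenvalues of $\Sigma_R$ and $\Sigma_C$. Population PCA of $\operatorname{vec}X$ with $m$ components has risk

$$
\mathcal R_{\rm PCA}(m)=\text{the sum of all but the $m$ largest products }\alpha_i\beta_j .
$$

We interpolate this function linearly between integers and set it to zero beyond $p_1p_2$. We also write

$$
\tau_1=\sum_{i>k_1}\alpha_i,\qquad \tau_2=\sum_{j>k_2}\beta_j,\qquad \rho=\frac{(k_1\wedge l)(k_2\wedge l)}{l^2}.
$$

The population version of sPCA has risk $\tau_1\tau_2$. For the Gaussian model we prove three results.

i) For all $m,l,p_1,p_2,\Sigma_R,\Sigma_C$,
$$\mathcal R_{\rm PCA}(m+3000\,m^2/l^2)\le\mathcal R^*(m)\le\mathcal R_{\rm PCA}(m).$$
The constant $3000$ cannot be replaced by any number below $1/4$. The RaDFaM encoder itself shows this.

ii) Every reconstruction from RaDFaM scores, with any loadings, has risk at least $(1-\rho)\tau_1\tau_2$. An explicit correction of sPCA attains this value asymptotically, for fixed $l,k_1,k_2$ and well-conditioned idiosyncratic errors.

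iii) For any spectra, a suitable set of entries from the first $l$ rows and columns of $X$, written in the eigenbases, is an optimal encoder up to constant factors in size and risk.

### 1.3 Related Work and Organization

Bilinear matrix factor models were studied by Wang et al. (2019) and Chen and Fan (2023), and additive ones by Yuan et al. (2023) and Tang et al. (2023). That literature concentrates on estimating loadings and common components. Our lower bounds hold even when the parameters are known.

Exact recovery of a rank-$l$ matrix from $l$ rows and $l$ columns is the classical skeleton formula (Goreinov et al., 1997). It underlies two-sided sketching (Clarkson and Woodruff, 2009; Nakatsukasa, 2020), recovery from row and column measurements (Wagner and Zuk, 2015), and structured matrix completion (Cai et al., 2016). Thus recoverability for $k_1,k_2\ge l$ is known. Result ii) gives the optimal error when $k_1$ or $k_2$ is below the rank.

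The best linear encoder for a nonlinear decoder was considered by Weiss et al. (2007), and by Wu and Verdú (2012) for independent coordinates. For rank-$l$ matrices, Riegler et al. (2015) show that more than $l(p_1+p_2-l)$ generic measurements suffice for almost lossless recovery. Alberti et al. (2016) give dimension-type converses for lossless recovery, which do not quantify the error below the threshold. For the isotropic Gaussian product, Erba et al. (2024) compute the limiting Bayes error by statistical-physics methods when the measurements are independent and Gaussian. Hall and Li (1993) show that regressions on most low-dimensional projections of a high-dimensional vector are nearly linear.

Result i) holds for every projection, at every size, without measurement noise. To our knowledge it is the first bound of the correct order on the nonlinear gain for this distribution that is uniform over designs.

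Section 2 constructs the corrected reconstruction. Section 3 states the assumptions and main theorems. Section 4 works out two examples, and Section 5 discusses the scope of the results. All proofs are in the supplement that follows.

## 2 Reconstruction from Factor Scores

### 2.1 The sPCA Scores

Given training matrices $X_1,\dots,X_T$, sPCA takes $\widehat R/\sqrt{p_1}$ and $\widehat C/\sqrt{p_2}$ to be the leading $k_1$ and $k_2$ orthonormal eigenvectors of $\sum_tX_tX_t^\top$ and $\sum_tX_t^\top X_t$. Let $P_R$ and $P_C$ be the projectors onto their column spaces. The scores of a matrix $X$ are

$$
\widehat E=\frac{X^\top\widehat R}{p_1},\qquad \widehat F=\frac{X\widehat C}{p_2},\qquad \widehat Z=-\frac{\widehat R^\top X\widehat C}{p_1p_2},
$$

and its sPCA reconstruction is

$$
\widehat S=\widehat R\widehat Z\widehat C^\top+\widehat R\widehat E^\top+\widehat F\widehat C^\top=X-(I-P_R)X(I-P_C).
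$$

The scores are equivalent to an encoder of size $k_1p_2+k_2p_1-k_1k_2$. By *population loadings* we mean those built in the same way from leading eigenvectors of $\Sigma_R$ and $\Sigma_C$.

### 2.2 Predicting the Noise

Put $\widehat E_\perp=(I-P_C)\widehat E$ and $\widehat F_\perp=(I-P_R)\widehat F$. With $\dagger$ denoting the pseudoinverse, define

$$
\widehat X_c=\widehat S-c\,(\widehat F_\perp^\dagger)^\top\,\widehat Z^\top\,\widehat E_\perp^\dagger . \tag{3}
$$

The skeleton formula inverts the core $\widehat Z$. Formula (3) instead inverts the two mode-wise scores. It needs no further features of $X$.

**Algorithm 1 (corrected sPCA).**

1. Compute $\widehat R$, $\widehat C$ and the training reconstructions $\widehat S_t$ by sPCA.
2. Set $l=\operatorname{rank}X_1$ and $\hat c=(Tl)^{-1}\sum_t\|X_t-\widehat S_t\|_F^2$.
3. Given the scores of a new matrix $X$, output $\widehat X_{\hat c}$.

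### 2.3 Reconstruction Error Comparison

**Proposition 1.** *Let $X$ follow the Gaussian model (Assumption 1 below), and use population loadings. Suppose that*

$$
\delta_1=\frac{(k_2+1)\alpha_{k_1+1}}{\tau_1}<1,\qquad \delta_2=\frac{(k_1+1)\beta_{k_2+1}}{\tau_2}<1 .
$$

*Then, for the constant $c$ given in Appendix A, the risk of $\widehat X_c$ is at most*

$$
\{1-\rho(1-\delta_1)(1-\delta_2)\}\,\tau_1\tau_2 .
$$

For fixed factor numbers and well-conditioned idiosyncratic covariance matrices, $\delta_i=O(1/p_i)$. The correction then removes nearly the fraction $\rho$ of the sPCA error, whatever the rank.

## 3 Theoretical Properties

### 3.1 Assumptions

**Assumption 1.** *Gaussian rank decomposition: $X=\sum_{a=1}^lu_av_a^\top$ with $1\le l\le p_1\wedge p_2$. The vectors $u_a\sim N(0,\Sigma_R)$ and $v_a\sim N(0,\Sigma_C)$ are mutually independent, and $\Sigma_R,\Sigma_C$ are positive definite. Factor numbers, where they appear, satisfy $1\le k_i<p_i$.*

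Assumption 1 imposes no factor structure or eigengap on $\Sigma_R$ and $\Sigma_C$. Some distributional assumption is necessary for a lower bound. If $U$ and $V$ take finitely many values, a single generic linear feature determines $X$.

**Assumption 2.** *Sampling: $X_1,\dots,X_T,X$ are independent and identically distributed, and $l,k_1,k_2$ are fixed. The matrices $\Sigma_R,\Sigma_C$ have the factor form of Subsection 1.1, with $\operatorname{tr}\Sigma_R=O(p_1)$ and $\operatorname{tr}\Sigma_C=O(p_2)$. The eigenvalues of $\Psi_\xi$ and $\Psi_\eta$ lie in $[c_0,1/c_0]$ for a fixed $c_0>0$.*

Assumption 2 is used only in the analysis of Algorithm 1.

### 3.2 Lower Bounds and Their Attainment

We begin with arbitrary linear encoders.

**Theorem 1.** *Under Assumption 1, for every integer $m\ge1$,*

$$
\mathcal R^*(m)\ \ge\ \mathcal R_{\rm PCA}\!\left(m+3000\,\frac{m^2}{l^2}\right).
$$

To interpret the bound, take $\Sigma_R=\Sigma_C=I_p$ and $m=\theta lp$. Up to a factor of two, $\theta$ is the ratio of the number of features to the number of degrees of freedom of $X$. The explained share of the variance is then at most $\theta l/p+3000\,\theta^2$. The first term is what linear decoding already gives, so the benefit of low rank is only quadratic in $\theta$.

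The difficulty is that the features are exact real numbers. Their mutual information with $X$ is infinite, and they need not have a density. Our proof lets two groups of the summands $u_av_a^\top$ serve as noise for a third. The first group is conditioned on its right vectors and the second on its left vectors. Each contributes a factor of order $m/l$, and the two factors are independent.

For the RaDFaM encoder the constant can be found exactly.

**Theorem 2.** *Suppose that Assumption 1 holds.*

*(a) For all deterministic $\widetilde R\in\mathbb R^{p_1\times k_1}$ and $\widetilde C\in\mathbb R^{p_2\times k_2}$, and every measurable $g$,*

$$
l^{-1}\mathbb E\|X-g(\widetilde R^\top X,\,X\widetilde C)\|_F^2\ \ge\ (1-\rho)\tau_1\tau_2 .
$$

*(b) If Assumption 2 also holds and $T,p_1,p_2\to\infty$ at any relative rates, then in probability*

$$
\frac{\mathbb E\{\|X-\widehat S\|_F^2\mid X_1,\dots,X_T\}}{l\tau_1\tau_2}\to1,\qquad
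\frac{\mathbb E\{\|X-\widehat X_{\hat c}\|_F^2\mid X_1,\dots,X_T\}}{l\tau_1\tau_2}\to1-\rho .
$$

In this setting, with PSNR computed from the expected squared error, the largest asymptotic improvement on sPCA from such scores is $-10\log_{10}(1-\rho)$ decibels. It is about $1.2$ dB for $k_1=k_2=l/2$ and $7.2$ dB for $k_1=k_2=0.9\,l$.

When the spectra decay, it also matters which coordinates a decoder can gain. Write $[p]=\{1,\dots,p\}$. Call $\Lambda\subset[p_1]\times[p_2]$ a *staircase* if $(i,j)\in\Lambda$ implies $[i]\times[j]\subset\Lambda$. Its *cost* is the number of its cells with $i\wedge j\le l$. Define

$$
\mathcal R_{\rm st}(m)=\min\Big\{\sum_{(i,j)\notin\Lambda}\alpha_i\beta_j:\ \Lambda\text{ is a staircase of cost at most }m\Big\}.
$$

**Theorem 3.** *Under Assumption 1, for every integer $m\ge1$ and every $0<\varepsilon<1$,*

$$
(1-\varepsilon)\,\mathcal R_{\rm st}(20m/\varepsilon^2)\ \le\ \mathcal R^*(m)\ \le\ \mathcal R_{\rm st}(m).
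$$

The upper bound uses only entries in the first $l$ rows and columns of $X$ in the eigenbases. These are coordinates of the RaDFaM scores with $k_1=k_2=l$. Up to the stated constants, no other linear features are needed.

## 4 Examples

### 4.1 Spherical Idiosyncratic Errors

**Corollary 1.** *Let Assumption 1 hold with the factor form of Subsection 1.1, where $\Psi_\xi=\sigma_1^2I$ and $\Psi_\eta=\sigma_2^2I$. Let $p_1=p_2=p$, $k_1=k_2=k\le\min(l,p/6)$ and $m=k(2p-k)$. Then*

$$
\mathcal R_{\rm PCA}\Big(m+3000\frac{m^2}{l^2}\Big)\le\mathcal R^*(m)\le\mathcal R_{\rm PCA}\Big(m+\frac{k^2(p-2k-1)^2}{l^2}\Big)\le\mathcal R_{\rm PCA}\Big(m+\frac{m^2}{16\,l^2}\Big),
$$

*and*

$$
\frac{k^2}{3l^2}\ \le\ 1-\frac{\mathcal R^*(m)}{\tau_1\tau_2}\ \le\ 15000\,\frac{k^2}{l^2}.
$$

Hence the order $m^2/l^2$ in Theorem 1 is sharp. Letting $p/k\to\infty$ shows that its constant must be at least $1/4$. Among all linear encoders of the same size, the best relative improvement on sPCA has order $k^2/l^2$, and (3) achieves that order.

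### 4.2 Polynomially Decaying Spectra

**Corollary 2.** *Let Assumption 1 hold with $\alpha_i=i^{-s}$ and $\beta_j=j^{-s}$ for some $s>1$. If $p_1\wedge p_2\ge200m$, then, with constants depending only on $s$,*

$$
\mathcal R^*(m)\asymp m^{1-s}\{1+\log(l\wedge m)\}^{s}.
$$

The second moments do not depend on $l$ after normalization. The optimal error does, through the logarithmic factor, while its exponent in $m$ is the same at every rank.

## 5 Discussion and Future Work

Our results concern reconstruction of a new matrix $X$ under the product model (1). If the four terms of (2) are generated as independent Gaussian matrices, as in the simulations of Zhang et al. (2022), then $X$ is Gaussian and the best decoder is linear.

It is essential in Theorem 1 that the encoder is fixed before $X$ is seen. Take $\Sigma_R=\Sigma_C=I_p$ and $k\le l$. Observe the first $k$ rows of $X$, let $P$ project onto their span, and then observe $XP$. This takes $2kp$ numbers in two rounds. If $\Pi$ projects onto the span of the first $k$ rows of $U$, then

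$$X-XP=U(I-\Pi)V^\top(I-P),$$

so the risk is at most $(1-k/l)p^2$. Two rounds therefore explain a share of at least $k/l$. By Theorem 1, a fixed encoder of the same size explains at most $2k/p+12000\,k^2/l^2$, which is of smaller order when $k\ll l\ll p$.

We have not optimized the constant $3000$. As a result, the last upper bound in Corollary 1 is informative only when $l/k$ is large. The best constant remains open, as do extensions to other continuous distributions and to the tensor model proposed by Zhang et al. (2022).

## Supplementary Material

Appendix A proves Proposition 1, Appendices B–D prove Theorems 1–3, and Appendix E proves the corollaries. Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\preceq$ is the positive semidefinite order, and $P_{\mathcal S}$ is the orthogonal projector onto a subspace $\mathcal S$.

### Appendix A. Proof of Proposition 1

We first record some algebra for arbitrary deterministic loadings. Normalize them to matrices $\widetilde R,\widetilde C$ with orthonormal columns, and put

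$$
U_R=\widetilde R^\top U,\qquad V_C=\widetilde C^\top V,\qquad U_\perp=(I-P_R)U,\qquad V_\perp=(I-P_C)V .
$$

Let the columns of $O_1$ and $O_2$ be orthonormal bases of the row spaces of $U_R$ and $V_C$, and set $\Pi_i=O_iO_i^\top$. These are independent, uniformly distributed projectors on $\mathbb R^l$ of ranks $k_1\wedge l$ and $k_2\wedge l$. Hence

$$
\mathbb E\|O_2^\top O_1\|^2=\mathbb E\operatorname{tr}(\Pi_1\Pi_2)=l\rho,\qquad \mathbb E\|I_l-\Pi_2\Pi_1\|^2=l(1-\rho). \tag{4}
$$

Let $G_1=U_\perp O_2$ and $G_2=V_\perp O_1$. The scores factor as

$$
\sqrt{p_2}\,\widehat F_\perp=G_1(V_CO_2)^\top,\qquad \sqrt{p_1}\,\widehat E_\perp=G_2(U_RO_1)^\top,
$$

$$
-\sqrt{p_1p_2}\,\widehat Z^\top=(V_CO_2)\,O_2^\top O_1\,(U_RO_1)^\top .
$$

The matrices $U_RO_1$ and $V_CO_2$ have full column rank. Whenever $G_1$ and $G_2$ do too, these factors cancel in (3), and

$$
X-\widehat X_c=U_\perp V_\perp^\top-cN,\qquad N=G_1(G_1^\top G_1)^{-1}O_2^\top O_1(G_2^\top G_2)^{-1}G_2^\top . \tag{5}
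$$

Now use population loadings. Then $U_\perp,V_\perp,U_R,V_C$ are independent. Given $O_1,O_2$, the columns of $G_1$ are independent centered Gaussian vectors whose covariance has nonzero eigenvalues $\alpha_i$, $i>k_1$. The condition $\delta_1<1$ gives $p_1-k_1>k_2+1$, so $G_1$ has full column rank and $(G_1^\top G_1)^{-1}$ is integrable. By orthogonal invariance, its conditional mean is $\kappa_1I$ for a constant $\kappa_1$. Define $\kappa_2$ in the same way.

We have $\kappa_1=\mathbb E(1/D)$, where $D$ is the squared distance from the first column of $G_1$ to the span of the others. Conditionally on the others, $D=\sum_i\lambda_iz_i^2$ with independent standard normal $z_i$, where

$$
0\le\lambda_i\le\alpha_{k_1+1},\qquad \sum_i\lambda_i\ge\tau_1-(k_2-1)\alpha_{k_1+1}.
$$

Gaussian integration by parts gives, for $t>0$,

$$
1\ge\mathbb E_z\frac D{D+t}=\mathbb E_z\Big\{\frac{\sum_i\lambda_i}{D+t}-\frac{2\sum_i\lambda_i^2z_i^2}{(D+t)^2}\Big\}\ge\tau_1(1-\delta_1)\,\mathbb E_z\frac1{D+t}.
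$$

Letting $t\downarrow0$ yields $1/\kappa_1\ge\tau_1(1-\delta_1)$. Likewise $1/\kappa_2\ge\tau_2(1-\delta_2)$.

Given $O_1,O_2$, the two terms of $U_\perp=G_1O_2^\top+U_\perp(I-\Pi_2)$ are independent and centered. Thus $G_1^\dagger U_\perp$ has conditional mean $O_2^\top$. Independently, $G_2^\dagger V_\perp$ has conditional mean $O_1^\top$. By (4),

$$
\mathbb E\langle N,U_\perp V_\perp^\top\rangle=l\rho,\qquad \mathbb E\|N\|^2=\kappa_1\kappa_2\,l\rho,\qquad \mathbb E\|U_\perp V_\perp^\top\|^2=l\tau_1\tau_2 .
$$

With $c=1/(\kappa_1\kappa_2)$ the risk equals $\tau_1\tau_2-\rho/(\kappa_1\kappa_2)$, and the proposition follows. ∎

### Appendix B. Proof of Theorem 1

#### B.1 Reduction to the isotropic case

Write $X=\Sigma_R^{1/2}W\Sigma_C^{1/2}$. In this appendix and Appendix D, $U$ and $V$ denote the standardized factors. Thus $W=UV^\top=\sum_au_av_a^\top$ with standard normal vectors $u_a,v_a$.

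Linear features of $X$ are linear features of $W$. We may assume $m\le p_1p_2$. After adding features if necessary and changing basis, the decoder observes

$$
Y=\mathcal AW=(\langle A_i,W\rangle)_{i\le m},
$$

where $A_1,\dots,A_m$ are orthonormal. Let $\mathcal S$ be their span, and write $\mathcal A^*\lambda=\sum_i\lambda_iA_i$.

Put $\Gamma=l^{-1}\operatorname{cov}\{\operatorname{vec}\mathbb E(W\mid Y)\}$, so that $0\preceq\Gamma\preceq I$. The best decoder is the conditional mean, and its risk is

$$
\operatorname{tr}\{(\Sigma_C\otimes\Sigma_R)(I-\Gamma)\}\ \ge\ \mathcal R_{\rm PCA}(\operatorname{tr}\Gamma). \tag{6}
$$

The inequality holds because the diagonal entries of $\Gamma$ in an eigenbasis of $\Sigma_C\otimes\Sigma_R$ lie in $[0,1]$. Since $Y$ determines $P_{\mathcal S}W$,

$$
\operatorname{tr}\Gamma=m+\Delta,\qquad \Delta=l^{-1}\mathbb E\|P_{\mathcal S^\perp}\mathbb E(W\mid Y)\|^2 .
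$$

It remains to prove $\Delta\le3000\,m^2/l^2$.

#### B.2 Two lemmas

**Lemma 1.** *Let $B_1,\dots,B_q$ be real $m\times p$ matrices, and write $B(v)=\sum_jv^{(j)}B_j$ for a vector $v$ with coordinates $v^{(j)}$. Let $v_1,\dots,v_{2n}$ be independent $N(0,I_q)$ vectors and let $\sigma>0$. Put*

$$
K=\sigma^2I_m+\sum_{b=1}^{2n}B(v_b)B(v_b)^\top,\qquad J=\sum_{j=1}^qB_j^\top K^{-1}B_j,\qquad Q=J(I+J)^{-1}.
$$

*Then $\mathbb E\operatorname{tr}Q\le2m/n$.*

The bound does not depend on $\sigma$, $p$, $q$ or the $B_j$. It was suggested by an algebraic fact from Flanders (1962): in a linear space of real matrices, every member maps the kernel of a member of maximal rank into the image of that member.

*Proof.* Pair the vectors into complex Gaussian vectors $z_b=(v_{2b-1}+\mathrm i\,v_{2b})/\sqrt2$, $b\le n$. With $*$ denoting the conjugate transpose, define

$$
G=\tfrac12\sigma^2I+\sum_{b=1}^nB(z_b)B(z_b)^*,\qquad \widetilde J=\sum_jB_j^\top G^{-1}B_j,\qquad H=B(z_1)^*G^{-1}B(z_1).
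$$

Then $K=G+\overline G\succeq G$, so $Q\preceq J\preceq\widetilde J$. Also $0\preceq H\preceq I$. The $n$ quantities $\operatorname{tr}\{B(z_b)^*G^{-1}B(z_b)\}$ are exchangeable and sum to at most $m$. Hence $\mathbb E\operatorname{tr}H\le m/n$.

Write $z=z_1$. Complex Gaussian integration by parts reads $\mathbb E\{\overline{z^{(j)}}\,h\}=\mathbb E\{\partial h/\partial z^{(j)}\}$, with the Wirtinger derivative. The matrix $B(z)^*$ has zero derivative with respect to $z^{(j)}$, so

$$
\frac{\partial}{\partial z^{(j)}}\{G^{-1}B(z)\}=G^{-1}B_j-G^{-1}B_jB(z)^*G^{-1}B(z)=G^{-1}B_j(I-H).
$$

All these functions have polynomial growth because $G\succeq\sigma^2I/2$. Therefore

$$
\mathbb E\operatorname{tr}H=\sum_j\mathbb E\big[\overline{z^{(j)}}\operatorname{tr}\{B_j^\top G^{-1}B(z)\}\big]=\mathbb E\operatorname{tr}\{\widetilde J(I-H)\}.
$$

Finally, $Q\preceq I$ and $Q\preceq\widetilde J$ give

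$$
\operatorname{tr}Q=\operatorname{tr}(QH)+\operatorname{tr}\{Q(I-H)\}\le\operatorname{tr}H+\operatorname{tr}\{\widetilde J(I-H)\}.
$$

Taking expectations completes the proof. ∎

**Lemma 2.** *For every $l\ge1$, we have $\Delta\le(3l+2\sqrt3\,l^{3/2})\,m^2/l^2$.*

*Proof.* Let $\bar U=\mathbb E(U\mid V,Y)$ and $\bar V=\mathbb E(V\mid U,Y)$. Given $V$, the vector $Y$ is linear in $U$. So $\bar U$ is the orthogonal projection of $U$ onto a subspace of dimension at most $m$ that depends only on $V$. Hence

$$\mathbb E\|\bar U\|^2\le m,\qquad \mathbb E\|\bar U\|^4\le m(m+2)\le3m^2,$$

and the same holds for $\bar V$. By the tower property,

$$
\mathbb E(W\mid Y)=\mathbb E(\bar U\bar V^\top\mid Y)+\mathbb E\big[\,\mathbb E\{\bar U(V-\bar V)^\top\mid U,Y\}\mid Y\big].
$$

The first term has mean square norm at most $\mathbb E(\|\bar U\|^2\|\bar V\|^2)\le3m^2$.

Given $(U,Y)$, each column of $V-\bar V$ is centered with covariance at most $I$. For such a vector $x$ and any random vector $w$, Bessel's inequality gives $\|\mathbb E\,wx^\top\|^2\le\mathbb E\|w\|^2$. Apply this to each of the $l$ pairs of columns and use the Cauchy–Schwarz inequality. The second term then has mean square norm at most $l\,\mathbb E\|\bar U\|^2\le lm$.

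Thus $m+\Delta\le(\sqrt3\,m+\sqrt{lm})^2/l$. The claim follows since $m^{3/2}\le m^2$. ∎

For $l\le80$, Lemma 2 gives $\Delta\le2720\,m^2/l^2$, as required.

#### B.3 The case $l>80$

We use Gaussian integration by parts (Stein, 1981). Moving a derivative from one summand to another is familiar from Fisher-information proofs of the central limit theorem (Johnson and Barron, 2004). Here it is done once in each mode, using different summands.

*Step 1: three groups.* Let $n=\lfloor l/6\rfloor$ and $r=l-4n$. Then $n\ge5l/32$ and $r\ge l/3$. Partition $[l]$ into sets $I_0,I_1,I_2$ of sizes $r,2n,2n$, and put $W_h=\sum_{a\in I_h}u_av_a^\top$.

For $\sigma>0$ and further independent vectors $\epsilon_1,\epsilon_2\sim N(0,I_m)$, define

$$
y_h=\mathcal AW_h+\sigma\epsilon_h\quad(h=1,2),\qquad Y_\sigma=\mathcal AW_0+y_1+y_2 .
$$

In Steps 1–3 we fix the values of $(v_b)_{b\in I_1}$ and $(u_b)_{b\in I_2}$, and write $\mathbb E'$ for the resulting conditional expectation. Under $\mathbb E'$, the vectors $y_1$, $y_2$ and $u_a,v_a$ for $a\in I_0$ are independent centered Gaussian vectors. Let $K_h$ be the covariance matrix of $y_h$. Define the $p_1\times p_2$ matrices $M_h=\mathcal A^*(K_h^{-1}y_h)$, and put

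$$
J_1=\mathbb E'M_1M_1^\top,\qquad J_2=\mathbb E'M_2^\top M_2,\qquad D_h=(I+J_h)^{-1},\qquad Q_h=I-D_h,\qquad t_h=\operatorname{tr}Q_h .
$$

Define $B(v)$ by $B(v)u=\mathcal A(uv^\top)$. Then $K_1=\sigma^2I+\sum_{b\in I_1}B(v_b)B(v_b)^\top$, and the $j$th column of $M_1$ is $B_j^\top K_1^{-1}y_1$. So $J_1$ is the matrix $J$ of Lemma 1. The same holds for $J_2$ after transposing. Since $t_1$ depends only on $(v_b)_{b\in I_1}$ and $t_2$ only on $(u_b)_{b\in I_2}$, Lemma 1 gives

$$
\mathbb E(t_1t_2)\le4m^2/n^2 . \tag{7}
$$

Set $N_1=D_1M_1$ and $N_2=M_2D_2$. Because $D_hJ_hD_h=Q_h-Q_h^2$,

$$
\|Q_h\|^2+\mathbb E'\|N_h\|^2=t_h . \tag{8}
$$

*Step 2: integration by parts.* Let $\varphi:\mathbb R^m\to\mathbb R$ be smooth with compact support. Write $\varphi$ for $\varphi(Y_\sigma)$, and let $\Phi=\mathcal A^*\nabla\varphi(Y_\sigma)\in\mathcal S$. Integrating in $y_1$ alone, or in $y_2$ alone, with all other variables fixed, gives

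$$
\mathbb E_{y_1}(N_1\varphi)=\mathbb E_{y_1}(D_1\Phi),\qquad \mathbb E_{y_2}(N_2\varphi)=\mathbb E_{y_2}(\Phi D_2). \tag{9}
$$

Fix $a\in I_0$, write $u=u_a$ and $v=v_a$, and define

$$
\tilde u=Q_1u+N_1v,\qquad \tilde v=Q_2v+N_2^\top u .
$$

The gradients of $\varphi$ in $u$ and $v$ are $\Phi v$ and $\Phi^\top u$. Integration by parts in $u$, followed by (9), gives

$$
\mathbb E'(D_1uv^\top\varphi)=\mathbb E'(D_1\Phi vv^\top)=\mathbb E'(N_1vv^\top\varphi).
$$

Since $Q_1+D_1=I$, it follows that $\mathbb E'(uv^\top\varphi)=\mathbb E'(\tilde uv^\top\varphi)$.

Next, $\tilde u$ has Jacobian $N_1$ in $v$ and does not involve $y_2$. Integration by parts in $v$, followed by (9), gives

$$
\mathbb E'(\tilde uv^\top D_2\,\varphi)=\mathbb E'(N_1D_2\varphi+\tilde uu^\top\Phi D_2)=\mathbb E'\{(N_1D_2+\tilde uu^\top N_2)\varphi\}.
$$

Adding $\mathbb E'(\tilde uv^\top Q_2\varphi)$ to both sides, we obtain

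$$
\mathbb E'(uv^\top\varphi)=\mathbb E'\{(\tilde u\tilde v^\top+N_1D_2)\varphi\}.
$$

The mean of $\tilde u\tilde v^\top$ over $(u,v)$ is $Q_1N_2+N_1Q_2$. Let

$$\zeta_a=\tilde u\tilde v^\top-Q_1N_2-N_1Q_2 .$$

A last use of (9) yields

$$
\mathbb E'\{(u_av_a^\top-\zeta_a)\varphi\}=\mathbb E'\{(N_1+Q_1N_2)\varphi\}=\mathbb E'(D_1\Phi+Q_1\Phi D_2)=\mathbb E'\Phi-Q_1(\mathbb E'\Phi)Q_2 .
$$

The right side lies in the subspace

$$
\mathcal T=\{A-Q_1AQ_2:A\in\mathcal S\},
$$

which does not depend on $\varphi$. Sum over $a\in I_0$ and put $\widehat W=\mathbb E'(W_0\mid Y_\sigma)$. Since $\varphi$ is arbitrary,

$$
P_{\mathcal T^\perp}\widehat W=P_{\mathcal T^\perp}\,\mathbb E'\Big(\sum_{a\in I_0}\zeta_a\ \Big|\ Y_\sigma\Big). \tag{10}
$$

*Step 3: the two components of $\widehat W$.* Given $y_1,y_2$, the $\zeta_a$ are independent and centered, and $(\tilde u,\tilde v)$ is jointly Gaussian. For centered jointly Gaussian vectors $x,w$,

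$$
\mathbb E\|xw^\top-\mathbb E\,xw^\top\|^2=\mathbb E\|x\|^2\,\mathbb E\|w\|^2+\|\mathbb E\,xw^\top\|^2\le2\,\mathbb E\|x\|^2\,\mathbb E\|w\|^2 .
$$

Using (10), the independence of $y_1$ and $y_2$, and (8), we get

$$
\mathbb E'\|P_{\mathcal T^\perp}\widehat W\|^2\le2r\,\mathbb E'\big\{(\|Q_1\|^2+\|N_1\|^2)(\|Q_2\|^2+\|N_2\|^2)\big\}=2rt_1t_2 . \tag{11}
$$

For the other component we show that $\mathcal T$ is close to $\mathcal S$. As $\dim\mathcal T\le m$,

$$
\|P_{\mathcal S^\perp}P_{\mathcal T}\|^2=\dim\mathcal T-\operatorname{tr}(P_{\mathcal S}P_{\mathcal T})\le m-\operatorname{tr}(P_{\mathcal S}P_{\mathcal T})=\sum_{i=1}^m\operatorname{dist}(A_i,\mathcal T)^2 .
$$

By the definition of $\mathcal T$, the last sum is at most

$$\sum_i\|Q_1A_iQ_2\|^2\le\|Q_2\otimes Q_1\|^2\le t_1t_2 .$$

The second-moment matrix of $\operatorname{vec}\widehat W$ under $\mathbb E'$ is at most that of $\operatorname{vec}W_0$, which is $rI$. Hence $\mathbb E'\|P_{\mathcal S^\perp}P_{\mathcal T}\widehat W\|^2\le rt_1t_2$. Together with (11), the triangle inequality gives

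$$
\mathbb E'\|P_{\mathcal S^\perp}\widehat W\|^2\le(1+\sqrt2)^2\,rt_1t_2\le6rt_1t_2 . \tag{12}
$$

*Step 4: removing the conditioning and the noise.* Average (12) over the fixed vectors. Jensen's inequality and (7) give

$$\mathbb E\|P_{\mathcal S^\perp}\mathbb E(W_0\mid Y_\sigma)\|^2\le24\,rm^2/n^2 .$$

Since $Y_\sigma=Y+\sigma(\epsilon_1+\epsilon_2)$ is symmetric in the $l$ summands, $\mathbb E(W\mid Y_\sigma)=(l/r)\,\mathbb E(W_0\mid Y_\sigma)$. Therefore

$$
l^{-1}\mathbb E\|P_{\mathcal S^\perp}\mathbb E(W\mid Y_\sigma)\|^2\le\frac{24\,lm^2}{rn^2}\le72\Big(\frac{32}5\Big)^2\frac{m^2}{l^2}\le3000\,\frac{m^2}{l^2}.
$$

So every bounded continuous $f:\mathbb R^m\to\mathcal S^\perp$ satisfies

$$
l^{-1}\mathbb E\{2\langle W,f(Y_\sigma)\rangle-\|f(Y_\sigma)\|^2\}\le3000\,m^2/l^2 .
$$

Let $\sigma\downarrow0$, using dominated convergence. Bounded continuous functions are dense in $L^2$ of the law of $Y$, so the supremum over $f$ of the limiting left side is $\Delta$. This proves Theorem 1. ∎

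### Appendix C. Proof of Theorem 2

*Part (a).* Enlarging the column spaces if necessary, assume that $\widetilde R$ and $\widetilde C$ have orthonormal columns. Use the notation of Appendix A. Gaussian regression gives

$$
U=\Theta_1U_R+U^\circ,\qquad V=\Theta_2V_C+V^\circ,
$$

where $\Theta_1,\Theta_2$ are deterministic and $U_R,V_C,U^\circ,V^\circ$ are independent. The columns of $U^\circ$ are independent with covariance $\Omega_1=\Sigma_R^{1/2}(I-P)\Sigma_R^{1/2}$, where $P$ projects onto the columns of $\Sigma_R^{1/2}\widetilde R$. By Ky Fan's principle, $\operatorname{tr}\Omega_1\ge\tau_1$. Likewise the column covariance $\Omega_2$ of $V^\circ$ has trace at least $\tau_2$.

Since $U_R=U_R\Pi_1$ and $V_C=V_C\Pi_2$, the features $U_RV^\top$ and $UV_C^\top$ are functions of

$$
\mathcal H=(U_R,\ V_C,\ U^\circ\Pi_2,\ V^\circ\Pi_1).
$$

Given $\mathcal H$, the matrices $U^\circ(I-\Pi_2)$ and $V^\circ(I-\Pi_1)$ are independent and centered. In the expansion of $UV^\top$, every term except $U^\circ V^{\circ\top}$ is a function of $\mathcal H$. Hence

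$$
X-\mathbb E(X\mid\mathcal H)=U^\circ(I-\Pi_2\Pi_1)V^{\circ\top}.
$$

By (4), its mean square norm is $\operatorname{tr}\Omega_1\operatorname{tr}\Omega_2\cdot l(1-\rho)$. No function of the features has smaller error, which proves (a).

*Part (b).* Assumption 2 gives $\tau_i\asymp p_i$. By Weyl's inequality it also gives $\alpha_{k_1+1},\beta_{k_2+1}\le1/c_0$.

Let $x=\operatorname{vec}X$ and $\mu=\mathbb E\|X\|^2=O(\tau_1\tau_2)$. Applying the Gaussian fourth-moment bound first to $U$ and then to $V$ yields $\mathbb E\|X\|^4\le9\mu^2$. So the training averages of $\|X\|^2$, $XX^\top$, $X^\top X$ and $xx^\top$ are all within $O_p(\mu/\sqrt T)$ of their means in Frobenius norm.

Put $\hat\tau_1=\operatorname{tr}\{(I-P_R)\Sigma_R\}$ and $\widehat\Sigma=(Tl\operatorname{tr}\Sigma_C)^{-1}\sum_tX_tX_t^\top$. The projector $P_R$ maximizes $\operatorname{tr}(P\widehat\Sigma)$ among projectors of rank $k_1$, so

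$$
0\le\hat\tau_1-\tau_1\le\sqrt{2k_1}\,\|\widehat\Sigma-\Sigma_R\|=O_p(\tau_1/\sqrt T).
$$

The same holds for the analogous $\hat\tau_2$. The conditional risk of $\widehat S$ is $\hat\tau_1\hat\tau_2$, which gives the first limit. Moreover,

$$
\|X-\widehat S\|^2=\|X\|^2-\operatorname{tr}(P_RXX^\top)-\operatorname{tr}(P_CX^\top X)+\operatorname{tr}\{(P_C\otimes P_R)xx^\top\}.
$$

The projectors here have bounded Frobenius norm. Averaging over the training sample therefore gives $\hat c=\hat\tau_1\hat\tau_2+O_p(\tau_1\tau_2/\sqrt T)$.

By passing to subsequences, it now suffices to treat deterministic $P_R,P_C,c$ with $\hat\tau_i/\tau_i\to1$ and $c/(\tau_1\tau_2)\to1$. The columns of $U_\perp$ have covariance $\Omega=(I-P_R)\Sigma_R(I-P_R)$. Adding the leading eigenvector of $\Omega$ to the range of $P_R$ and using Ky Fan's principle gives

$$\hat\tau_1-\lambda_{\max}(\Omega)\ge\tau_1-\alpha_{k_1+1}.$$

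Thus $\lambda_{\max}(\Omega)=o(\tau_1)$. It follows that $S_1=U_\perp^\top U_\perp/\tau_1$ tends to $I_l$ in probability and has bounded moments of every order.

Since $\Omega\succeq c_0(I-P_R)$, the matrix $S_1$ dominates $c_0/\tau_1$ times a standard $l\times l$ Wishart matrix with $p_1-k_1$ degrees of freedom. So each fixed moment of $\|S_1^{-1}\|$ is eventually bounded. The same statements hold for $S_2=V_\perp^\top V_\perp/\tau_2$.

By (5), $X-\widehat X_c=U_\perp(I-H)V_\perp^\top$, where

$$
H=\frac c{\tau_1\tau_2}\,O_2(O_2^\top S_1O_2)^{-1}O_2^\top O_1(O_1^\top S_2O_1)^{-1}O_1^\top=\Pi_2\Pi_1+o_p(1).
$$

Consequently

$$
\frac{\|X-\widehat X_c\|^2}{\tau_1\tau_2}=\operatorname{tr}\{(I-H)^\top S_1(I-H)S_2\}=\|I-\Pi_2\Pi_1\|^2+o_p(1).
$$

The moment bounds give uniform integrability, and (4) gives the second limit. ∎

### Appendix D. Proof of Theorem 3

Work in the eigenbases of $\Sigma_R$ and $\Sigma_C$.

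*Upper bound.* Given a staircase $\Lambda$, record $X_{ij}$ for its cells with $i\wedge j\le l$. If $(i,j)\in\Lambda$ and $i,j>l$, the skeleton formula

$$X_{ij}=X_{i,[l]}\,X_{[l],[l]}^{-1}\,X_{[l],j}$$

holds almost surely and uses only recorded entries. Estimate the entries outside $\Lambda$ by zero. The risk is $\sum_{(i,j)\notin\Lambda}\alpha_i\beta_j$.

*Lower bound.* Use the notation of B.1, and let $\gamma_{ij}=l^{-1}\mathbb E[\{\mathbb E(W_{ij}\mid Y)\}^2]\in[0,1]$. By the left side of (6), the best risk for the given encoder is $\sum_{i,j}\alpha_i\beta_j(1-\gamma_{ij})$.

As in Lemma 2, $\mathbb E(U\mid V,Y)$ is obtained from $U$ by a projector of rank at most $m$ that depends only on $V$. Let $H_i$ be its $l\times l$ diagonal block for the $i$th row of $U$. Then $0\preceq H_i\preceq I$ and $\sum_i\operatorname{tr}H_i\le m$. Write $V_{j\cdot}\in\mathbb R^l$ for the $j$th row of $V$. Jensen's inequality gives

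$$
\gamma_{ij}\le l^{-1}\mathbb E(V_{j\cdot}^\top H_iV_{j\cdot})=h_i+d_{ij},
$$

where

$$
h_i=l^{-1}\mathbb E\operatorname{tr}H_i,\qquad d_{ij}=l^{-1}\mathbb E\langle H_i,\,V_{j\cdot}V_{j\cdot}^\top-I\rangle .
$$

The random matrices $V_{j\cdot}V_{j\cdot}^\top-I$ are orthogonal in $L^2$, with mean square norm $l(l+1)$. By Bessel's inequality, $\sum_jd_{ij}^2\le2\,\mathbb E\|H_i\|^2\le2\,\mathbb E\operatorname{tr}H_i$. Thus

$$\sum_ih_i\le m/l,\qquad \sum_{i,j}d_{ij}^2\le2m .$$

At most $2m/(l\varepsilon)$ rows have $h_i>\varepsilon/2$, and at most $8m/\varepsilon^2$ cells have $d_{ij}>\varepsilon/2$. Repeating the argument with $U$ and $V$ exchanged shows that

$$
\Lambda_0:=\{(i,j):\gamma_{ij}>\varepsilon\}\subset(\mathcal I\times\mathcal J)\cup\mathcal K,\qquad |\mathcal I|,|\mathcal J|\le\frac{2m}{l\varepsilon},\qquad |\mathcal K|\le\frac{16m}{\varepsilon^2}.
$$

Move the cells of $\Lambda_0$ to the left end of their rows, and then sort the rows by decreasing length. The result is a staircase $\Lambda$. Neither operation lowers the total weight $\sum\alpha_i\beta_j$, because both sequences are nonincreasing.

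If row $i$ contains $s_i$ cells of $\mathcal K$, it contains at most $|\mathcal J|\mathbf 1\{i\in\mathcal I\}+s_i$ cells of $\Lambda_0$. Each of the $l$ longest rows therefore costs at most $|\mathcal J|+s_i$. Every other row costs at most $l\,\mathbf 1\{i\in\mathcal I\}+s_i$. So the cost of $\Lambda$ is at most

$$l(|\mathcal I|+|\mathcal J|)+|\mathcal K|\le20m/\varepsilon^2 .$$

The risk is at least $(1-\varepsilon)\sum_{(i,j)\notin\Lambda_0}\alpha_i\beta_j$, and this is at least $(1-\varepsilon)\mathcal R_{\rm st}(20m/\varepsilon^2)$. ∎

### Appendix E. Proofs of the Corollaries

*Corollary 1.* The $(p-k)^2$ smallest products $\alpha_i\beta_j$ all equal $\sigma_1^2\sigma_2^2$, and $m=p^2-(p-k)^2$. Hence, for $x\ge0$,

$$
\mathcal R_{\rm PCA}(m+x)=\sigma_1^2\sigma_2^2\{(p-k)^2-x\}_+,\qquad \tau_1\tau_2=\mathcal R_{\rm PCA}(m).
$$

Proposition 1 applies with $\delta_1=\delta_2=(k+1)/(p-k)\le2/5$. It gives a risk of at most $\mathcal R_{\rm PCA}(m+x)$ with $x=k^2(p-2k-1)^2/l^2$. Since $k(p-2k-1)\ge kp/2\ge m/4$, the first display follows from this and Theorem 1. The second follows from $(3/5)^2\ge1/3$ and $m^2\le5k^2(p-k)^2$. ∎

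*Corollary 2.* Let $h=l\wedge m$ and $L=\sum_{i\le h}1/i\asymp1+\log h$.

For the lower bound take $\varepsilon=1/2$ in Theorem 3. Consider a staircase of cost at most $80m$, and let $x_i-1$ be the length of its $i$th row. Then $\sum_{i\le h}x_i\le81m$, so $p_2\ge2x_i$ for $i\le h$. By Hölder's inequality, the omitted weight is at least a constant times

$$
\sum_{i\le h}i^{-s}x_i^{1-s}\ge L^s(81m)^{1-s}.
$$

For the upper bound put $b=m/(2L)$ and take the staircase

$$
\Lambda=\{(i,j):(i\wedge l)\,j\le b,\ \ i\,(j\wedge l)\le b\}.
$$

Its cost is at most $2bL=m$. Its omitted weight is at most a constant times

$$
\sum_{i\ge1}i^{-s}\min\Big\{1,\Big(\frac{i\wedge l}b\Big)^{s-1}\Big\}.
$$

The terms with $i\le h$ contribute at most $b^{1-s}L$. The others contribute $O(b^{1-s})$, both when $h=l$ and when $h=m$. The total is $O(m^{1-s}L^s)$. ∎
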